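# OPTIMAL QUERY BOUNDS FOR CHECKING CVaR DESCENT WITH SHARED THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decrease in worst-case conditional value-at-risk (CVaR) over a family of data subsets can be verified with thresholds shared among the subsets. If $P$ thresholds suffice for $K$ candidate subsets, the known randomized rule finds a sufficient set in $O(P\log(eK/P))$ expected queries. Because $K$ can be exponential in the number $G$ of data groups, this cost can be linear in $G$. We show that the rule does incur this cost, even at $P=1$, and we reduce it exponentially using the same two query types. For a deletion budget and groups of size $s$, a deterministic algorithm finds a sufficient set in $O(P(s+\log_2(G/P)))$ queries. A second decides descent in $O(Ps^2+\log G)$ queries, and the order $P+\log G$ is optimal for bounded group size. For arbitrary families with $m$ observations per subset, the randomized complexity is $\Theta(P\min\{m,\log(eK/P)\})$ and the deterministic complexity is $\Theta(\min\{Pm,K\})$. Our deterministic bounds need neither derivatives nor a decrease margin, and they also hold when the update must be rejected.

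## 1 INTRODUCTION

A discrete robust objective scores a model by its largest tail risk over a family of retained data subsets, called branches. To accept a training update, one must show that every branch risk falls below a comparison level. The variational form of CVaR (Rockafellar & Uryasev, 2000) lets a single threshold bound many branches at once. We ask how many queries are needed to find and apply such thresholds.

Anonymous (2027) formulated this problem and proved the bound we improve. Suppose that descent holds, $K$ branches remain after screening, and $P$ thresholds suffice for them. Their BRANCHCHECK algorithm repeatedly solves a uniformly chosen unresolved branch and shares its minimizing threshold. By their Theorem 3, its numbers $Q_b$ of branch queries and $Q_s$ of threshold sweeps satisfy

$$\mathbb E Q_b\le \min\{K,\;2P[1+\log(K/P)]\},\qquad Q_s\le Q_b. \tag{1}$$

Their lower bound for all algorithms concerns $P=K$, and their example attaining the logarithm applies only to the uniform rule. Their deterministic bisection (Proposition 17) requires derivatives and depends on the decrease margin.

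Several established techniques bear on this question. The harmonic cost in (1) resembles that of randomized maximum finding (Chan, 1999). When candidate points and arriving intervals are known explicitly, online interval hitting has a logarithmic competitive ratio (Even & Smorodinsky, 2014). Here both are hidden. Querying where two supporting lines meet goes back to Eisner & Severance (1976); Volz et al. (2025) give a recent version using subgradients. We also use weighted medians from parametric search (Cole, 1987) and discrete Newton steps (Radzik, 1992). Our exchange lemma adapts the proximity arguments of Eisenbrand & Weismantel (2020) and Polak et al. (2021). Pawlewicz (2026) proves a closely related statement for multiple-choice knapsack.

The proof of (1) uses only convexity. A CVaR response has more structure: it is a sum of group contributions, each with few integer slopes. We choose thresholds that reduce the uncertainty about these slopes for many groups simultaneously.

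We establish three main results.

- **Cover discovery.** For deletion budgets, a deterministic algorithm finds a threshold cover in $O(P(s+\log_2(G/P)))$ sweeps. On an instance where it uses $O(\log G)$ sweeps, uniform selection needs at least $G/18$ expected queries.
- **An additive bound.** Under a deletion budget, descent can be decided in $O(Ps^2+\log G)$ queries. For bounded group size, both $P$ and $\log G$ are necessary, even with randomization.
- **Arbitrary families.** At most $6P(m+4)$ queries always suffice, whatever the number of branches. Matching lower bounds determine the randomized and deterministic complexities in $K$, $P$, and $m$.

## 2 CHECKING DESCENT THROUGH QUERIES

### 2.1 GROUP SCORES AND THRESHOLD COVERS

Fix the proposed model parameters. There are $G$ disjoint groups, each with $s$ nonnegative losses. A known family $\mathcal B$ consists of branches with $k$ groups and $m=ks$ observations, and every group belongs to some branch. Under a *deletion budget*, $\mathcal B$ contains all $k$-subsets of the groups, where $1\le k<G$.

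For tail mass $\beta\in(0,1)$, put $\alpha=\beta m$. The group scores, branch responses, and branch risks are

$$a_g(t)=\sum_{i\in g}[\ell_i-t]_+,\qquad F_B(t)=t+\frac1\alpha\sum_{g\in B}a_g(t),\qquad f_B=\min_tF_B(t).$$

We absorb the regularizer and any required decrease into a known level $c$. A branch is *good* if $f_B<c$, and *descent* means that every branch is good. Write

$$\varphi_B=\alpha(F_B-c),\qquad I_B=\{t:\varphi_B(t)<0\}.$$

Each $a_g$ is convex with slopes in $\{-s,\dots,0\}$. Hence $\varphi_B$ has slopes in $\{\alpha-m,\alpha-m+1,\dots,\alpha\}$.

Initial screening leaves a set $\mathcal C\subseteq\mathcal B$ of $K\ge1$ candidates, and the other branches are known to be good. The *cover size* $P$ is the least number of points meeting every nonempty $I_B$ with $B\in\mathcal C$. We set $P=1$ if all these intervals are empty. Under descent, this is the parameter in (1). None of our algorithms needs to know it.

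### 2.2 WHAT A QUERY RETURNS

We use the two exact, unit-cost operations of Anonymous (2027):

$$\mathsf{Branch}(B)=(f_B,t_B),\qquad \mathsf{Sweep}(t)=(F_B(t))_{B\in\mathcal B}.$$

As in their CVaR routine, $t_B$ is the largest minimizer of $F_B$. Our upper bounds allow any minimizer. All information about the losses comes from these operations, and computation between them is free.

A sweep is *score-revealing* if it determines every $a_g(t)$. Under a deletion budget this is automatic. Two branches differing by one exchange determine $a_g(t)-a_{g'}(t)$, and any single response then fixes the common offset. For quota and matching families, the property holds if the sweep also reports the group scores from which it computes its responses.

The *pool* $T$ is the set of swept thresholds. A *cell* is an open interval between consecutive pool points. A candidate $B$ is *unresolved* if $\varphi_B\ge0$ on $T$. A *best point* of a function is a pool point at which its value is least.

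## 3 FINDING SHARED THRESHOLDS WITH FEWER QUERIES

### 3.1 UNIFORM SELECTION CAN NEED LINEARLY MANY QUERIES

When about half the groups are retained, $\log K$ can have order $G$. A sharper analysis of the uniform rule cannot remove this cost.

**Proposition 1** (Linear cost of uniform selection). *For every $G=4h$ with integer $h\ge1$, there is a deletion-budget descent instance with $s=2$, $\beta=3/4$, and $P=1$ on which uniform* BRANCHCHECK *has $\mathbb EQ_b\ge G/18$.*

In the construction (Section A.2), a branch's threshold is the median of its low losses. Most unresolved branches have a median only slightly beyond the last one shared.

### 3.2 WEIGHTED REFINEMENT DISCOVERS A COVER

We instead choose thresholds from the group scores. First sweep $0$ and $U=1+\alpha\max_BF_B(0)$. Every loss lies in $[0,U)$.

For each cell $C=(l,r)$ and group $g$, maintain integers $\underline d_g\le\overline d_g$ bounding the slopes of $a_g$ on $C$. Initially they are $-s$ and $0$. Let $d_g(l,r)$ be the chord slope of $a_g$. If it equals either bound, then $a_g$ is affine on $C$ and the group has weight zero. Otherwise its weight is $2^{\overline d_g-\underline d_g}$, and its *center* $z_g\in C$ is the point where the following two lower bounds on $a_g$ meet:

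$$a_g(l)+\underline d_g(t-l),\qquad a_g(r)-\overline d_g(r-t). \tag{2}$$

The cell weight $W(C)$ is the sum of the group weights.

To *split* a cell of positive weight, sweep a weighted median $t$ of its centers. The left and right children receive the slope bounds

$$\big(\underline d_g,\ \lfloor d_g(t,r)\rfloor\big)\qquad\text{and}\qquad\big(\lceil d_g(l,t)\rceil,\ \overline d_g\big). \tag{3}$$

These are valid by convexity and integrality of the slopes.

Let $\chi$ be a convex function whose values can be computed from the scores. The procedure $\mathsf{Refine}(\chi)$ starts at a best point $x$ of $\chi$. While a cell adjacent to $x$ has positive weight, it splits the heavier adjacent cell. It moves $x$ to the new point whenever $\chi$ is strictly smaller there.

**Algorithm 1** Cover discovery by weighted refinement

1. Sweep $0$ and $U$.
2. If no unresolved candidate remains, return *descent* and the pool.
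3. Choose any unresolved $B$. Run $\mathsf{Refine}(\varphi_B)$, interrupting it as soon as $B$ is resolved.
4. If $B$ is still unresolved, return it as a branch with $f_B\ge c$. Otherwise go to step 2.

**Theorem 2** (Cover discovery in logarithmically many sweeps). *Suppose sweeps are score-revealing, as they are under every deletion budget. For every choice rule in step 3, Algorithm 1 returns either a pool meeting every candidate interval or a branch with $f_B\ge c$. It makes no branch query, and*

$$Q_s\le 20P\left(s+\log_2\frac GP\right).$$

**Why the weights control discovery.** A split never increases the total weight, and each child keeps at most three quarters of its parent's weight. At each weight scale, a point of an optimal cover accounts for at most three splits. Section A.3 proves both claims.

On the instance of Proposition 1, Algorithm 1 uses $O(\log G)$ sweeps. For $n\times n$ matching retention with score-revealing sweeps, it uses $O(P(s+\log n))$, whereas (1) gives $O(Pn\log n)$.

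### 3.3 AN ADDITIVE BOUND FOR DELETION BUDGETS

If only the decision is required, the logarithm needs to be paid only once.

**Theorem 3** (Additive decision cost). *Under a deletion budget, a deterministic algorithm either establishes descent or returns a branch with $f_B\ge c$ using*

$$O(Ps^2+\log G)$$

*queries. The implied constant is absolute.*

The algorithm first minimizes the common-threshold relaxation. This identifies a branch within $4s+1$ exchanges of a worst branch. Two further refinements bracket the minimizers of all such nearby branches, and their slopes inside the bracket are $O(s^2)$. The method of the next theorem finishes the check. Its pool covers the nearby candidates, and the exchange argument accounts for the rest (Section A.5).

### 3.4 A BOUND INDEPENDENT OF THE FAMILY

Without group scores, we can still use the fact that all branches draw their slopes from the same $m+1$ values.

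**Theorem 4** (Discovery without dependence on $K$). *For every family $\mathcal B$, a deterministic algorithm returns either a pool meeting every candidate interval or a branch with $f_B\ge c$ using at most $6P(m+4)$ queries.*

Each round takes Newton steps from both ends of a cell. It then finishes the branches assigned to one cover point, tightens a slope bound, or further separates two cover points (Section A.4).

## 4 LOWER BOUNDS FOR ALL ALGORITHMS

The following results allow adaptive branch queries and sweeps at arbitrary real thresholds. An algorithm has error $\epsilon<1/2$ if it decides descent correctly with probability at least $1-\epsilon$ on every instance. All branches are candidates, and $Q=Q_b+Q_s$.

**Theorem 5** (Lower bounds for every cover size). *Let $1\le P\le K$, let $m\ge4$ be even, and let $\beta=1/2$. Retain one of $K$ groups of size $m$. Every algorithm with error $\epsilon$ has a descent instance of cover size $P$ on which*

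$$\mathbb EQ\ge\frac{1-2\epsilon}{3}\,P\min\left\{\frac m2-1,\ \left\lfloor\log_2\Big(1+\frac KP\Big)\right\rfloor\right\}.$$

*Every correct deterministic algorithm has such an instance on which $Q\ge\frac P2\min\{\frac m2-1,\lfloor K/P\rfloor\}$.*

The proof hides a nested sequence of intervals around each cover point. One query reveals at most two levels in expectation (Section A.7). This construction needs large groups to produce a logarithm. With small groups, we spread the hidden information across many retained groups (Section A.8).

**Theorem 6** (A logarithmic lower bound with small groups). *Let $s\ge6$ be even, $G\ge12$, and $\beta=1/2$. There is a deletion budget for which every algorithm with error $\epsilon$ has a descent instance with $P=1$ and*

$$\mathbb EQ\ge\frac{1-2\epsilon}{8}\left\lfloor\log_6\frac G2\right\rfloor.$$

**Corollary 7** (Optimal query complexities). *Let $\beta=1/2$. Measure worst-case expected cost on descent instances, allowing randomized algorithms error $1/3$.*

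1. *Over arbitrary families with even $m\ge4$, the randomized complexity is $\Theta(P\min\{m,\log(eK/P)\})$. The deterministic complexity is $\Theta(\min\{Pm,K\})$.*
2. *Fix an even $s\ge6$. Over deletion budgets on $G\ge12$ groups with cover size at most $P\le G$, both complexities are $\Theta(P+\log G)$.*

*The upper bounds hold for every tail mass and without the restrictions on parity and minimum size.*

*Proof.* For part 1, alternate queries between the algorithm of Theorem 4 and a second algorithm, stopping when either finishes. Take the uniform rule (1) for the randomized bound, and query every candidate for the deterministic bound. Theorem 5 matches both. For part 2, combine Theorem 3 with Theorem 6 and the case $K=G$, $m=s$ of Theorem 5. □

## 5 DISCUSSION

Taking $m$ large in Theorem 5 shows that (1) has the optimal order for general convex responses. An improvement therefore has to use further structure, and the discrete slopes of empirical CVaR supply it.

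Our results count exact queries on equally weighted observations. They do not establish faster training, and finding an unresolved branch in an implicit family can itself be hard (Anonymous, 2027, Theorem 15). Our lower bounds charge for all endpoint information. In particular, they do not supply the endpoint relaxed solution for free, as Theorem 4 of that paper does. The optimal dependence on $s$ in Theorem 3 remains open.

## REFERENCES

Anonymous. Shared thresholds for checking descent in discrete robust learning. Under review at ICLR, 2027.

Timothy M. Chan. Geometric applications of a randomized optimization technique. *Discrete & Computational Geometry*, 22:547–567, 1999.

Richard Cole. Slowing down sorting networks to obtain faster sorting algorithms. *Journal of the ACM*, 34(1):200–208, 1987.

Friedrich Eisenbrand and Robert Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

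Mark J. Eisner and Dennis G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23(4):619–635, 1976.

Guy Even and Shakhar Smorodinsky. Hitting sets online and unique-max coloring. *Discrete Applied Mathematics*, 178:71–82, 2014.

Jakub Pawlewicz. Multiple-choice knapsack with small items. arXiv:2611.15780, 2026.

Adam Polak, Lars Rohwedder, and Karol Węgrzycki. Knapsack and subset sum with small items. In *ICALP*, 2021. arXiv:2105.04035.

Tomasz Radzik. Newton's method for fractional combinatorial optimization. In *FOCS*, 1992.

R. Tyrrell Rockafellar and Stanislav Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

Stefan Volz, Martin Storath, and Andreas Weinmann. Fast and exact least absolute deviations line fitting via piecewise affine lower-bounding. arXiv:2512.20682, 2025.

## A FULL PROOFS

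We write $\psi'_-$ and $\psi'_+$ for the one-sided derivatives of a function $\psi$.

### A.1 LOCATING AN UNRESOLVED INTERVAL

Every $\varphi_B$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[U,\infty)$. Its minimizers therefore lie in $[0,U]$.

**Lemma 8** (Best points). *Let $B$ be good and unresolved, with its minimizers between the extreme pool points. Then $I_B$ lies in one cell $(l,r)$. The function $\varphi_B$ strictly decreases up to $l$ and strictly increases from $r$. In particular, each best point of $\varphi_B$ is $l$ or $r$.*

*Proof.* The interval $I_B$ contains a minimizer $p$ and no pool point, so it lies in a cell. For $u<v\le l$ we have $\varphi_B(v)\ge0>\varphi_B(p)$, and convexity gives $\varphi_B(u)>\varphi_B(v)$. The other side is symmetric. □

### A.2 PROOF OF PROPOSITION 1

Retain $k=2h+1$ groups, and let every branch be a candidate. Give group $g\in\{1,\dots,G\}$ the losses $x_g=-4^{-g}$ and $0$, and set $c=0$. Adding one to all losses, thresholds, and $c$ makes the losses nonnegative. For $t<0$,

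$$\varphi_B(t)=-\frac k2t+\sum_{g\in B}\max\{x_g,t\}.$$

The unique minimizer is $x_{\mu(B)}$, where $\mu(B)$ is the median index of $B$. With $n_j=|B\cap\{1,\dots,j\}|$,

$$\varphi_B(x_j)=4^{-j}\Big(\frac k2-n_j\Big)-\sum_{g\in B,\,g>j}4^{-g}.$$

The last sum is below $4^{-j}/3$, and $|k/2-n_j|\ge1/2$. Hence $x_j$ resolves $B$ exactly when $\mu(B)\le j$. In particular, $x_G$ resolves every branch, so $P=1$.

For $h<j\le3h$, there are $w_j=\binom{j-1}{h}\binom{4h-j}{h}$ branches with median $j$. The first queried branch with median at least $j$ is uniform among all such branches. Thus a branch with median $j$ is queried with probability $w_j/\sum_{i\ge j}w_i$. For $5h/2\le j<3h$,

$$\frac{w_{j+1}}{w_j}=\frac{j}{j-h}\cdot\frac{3h-j}{4h-j}\le\frac53\cdot\frac13.$$

Each of the at least $h/2$ integers in $[5h/2,3h]$ therefore occurs as a queried median with probability at least $4/9$. This gives $\mathbb EQ_b\ge2h/9=G/18$. □

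### A.3 WEIGHTED REFINEMENT AND THEOREM 2

Put $\overline W=G2^s$, an upper bound on the initial cell weight.

**Lemma 9** (Weight reduction). *If $C$ is split into $C_1$ and $C_2$, then $W(C_1)+W(C_2)\le W(C)$ and $W(C_i)\le\frac34W(C)$.*

*Proof.* A group of weight zero keeps weight zero under (3). Consider a group of weight $w>0$.

- If $d_g(l,t)=\underline d_g$, its left weight is zero and its right weight is at most $w$.
- If $d_g(t,r)=\overline d_g$, its right weight is zero and its left weight is at most $w$.
- Otherwise both ranges in (3) shrink by at least one, so both weights are at most $w/2$.

This proves the first inequality.

Suppose $z_g\le t$. At $t$, the second line in (2) lies between the first line and $a_g$. If $d_g(l,t)=\underline d_g$, all three values coincide, so $d_g(t,r)=\overline d_g$. The right weight is therefore at most $w/2$ in every case. Groups with $z_g\le t$ carry at least half of $W(C)$, which gives the bound for the right child. The left child is symmetric. □

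**Lemma 10** (Cost of refinement). *$\mathsf{Refine}(\chi)$ uses at most $5\log_2\overline W$ sweeps. When it ends, all scores are affine on the cells adjacent to $x$. If $\chi$ is an affine function of $t$ and the scores, then $x$ minimizes $\chi$ on $[0,U]$.*

*Proof.* Let $w$ be the larger adjacent weight. After one split, the adjacent cells are either both children, or one child and the other old cell. If that old cell weighs more than $3w/4$, it is split next. So within two splits the larger adjacent weight falls to at most $3w/4$.

Positive weights are at least $2$. The number of sweeps is thus at most $2(1+\log_{4/3}(\overline W/2))\le5\log_2\overline W$. Zero weight implies affine scores. Under the last hypothesis, $\chi$ is then affine on the cells adjacent to its best point $x$. Hence $x$ is a local minimizer on $[0,U]$, and a global one by convexity. □

**Proof of Theorem 2.** If step 3 ends with $B$ unresolved, Lemma 10 gives $\min\varphi_B=\varphi_B(x)\ge0$. Both outputs are therefore correct. Only the last selected branch can fail to be good, and it costs at most $5\log_2\overline W$ sweeps.

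Fix an optimal cover $\Pi$. Charge each split made for a good branch $B$ to a point $p\in\Pi\cap I_B$. Let $C(p)$ be the cell containing $p$ at that time. By Lemma 8, the split cell $D$ is $C(p)$, its left neighbor, or its right neighbor. Call this the *type* of the split. In every case $W(D)\ge W(C(p))$.

Consider a later split of the same type charged to $p$. Its cell is a proper descendant of $D$ or of the earlier $C(p)$. For example, a later left neighbor lies properly inside the earlier $C(p)$ if the left endpoint has moved, and otherwise lies properly inside $D$. By Lemma 9, its weight is at most $\frac34W(D)$.

Put a cell in class $j\ge0$ if its weight lies in $((3/4)^{j+1}\overline W,(3/4)^j\overline W]$. We have shown that each class contains at most $3P$ charged splits. By Lemma 9, the cells in one class are disjoint and have total weight at most $\overline W$. So the class also contains at most $(4/3)^{j+1}$ splits.

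Every nonempty $I_B$ contains a loss, so $P\le Gs\le\overline W/2$. Hence $L=\log_2(\overline W/P)\ge1$. Classes with $(4/3)^{j+1}\le P$ contribute at most $4P$ splits in total. Since positive weights are at least $2$, at most $\log_{4/3}(\overline W/(2P))+2\le2.5L$ other classes occur. Finally, $\log_2\overline W=L+\log_2P\le PL$. Therefore

$$Q_s\le2+4P+7.5PL+5PL\le20PL. \qquad\square$$

### A.4 TWO-SIDED NEWTON STEPS AND THEOREM 4

We prove a local version that also serves Theorem 3.

**Lemma 11** (Checking within a slope range). *Let $\mathcal S\subseteq\mathcal C$. Suppose every $\varphi_B$ with $B\in\mathcal S$ has its minimizers in a known interval $[l_0,r_0]$ and its slopes on $(l_0,r_0)$ in a known range $[-\lambda_0,\rho_0]$. Assume $\lambda_0,\rho_0>0$ and $-\lambda_0,\rho_0\in\alpha+\mathbb Z$. Then $6P(\lambda_0+\rho_0+4)$ deterministic queries either resolve all of $\mathcal S$ or find a member that is not good.*

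*Proof.* We consider only branches in $\mathcal S$. If $l_0=r_0$, one sweep suffices. Otherwise start a new pool by sweeping $l_0$ and $r_0$.

Call a good unresolved branch a *resident* of the cell containing its interval. Each cell $(l,r)$ carries labels $(\lambda,\rho)$, initially $(\lambda_0,\rho_0)$. We maintain the following invariant for its residents:

$$\varphi_B(l)>0\Rightarrow(\varphi_B)'_+(l)\ge-\lambda,\qquad \varphi_B(r)>0\Rightarrow(\varphi_B)'_-(r)\le\rho. \tag{4}$$

For any unresolved $B$, put $u_B=\varphi_B(l)/\lambda$ and $v_B=\varphi_B(r)/\rho$. When a label is nonpositive, interpret the quotient as $0$ if its numerator is zero and as $+\infty$ otherwise. A resident has negative right slope at $l$ and positive left slope at $r$. Thus (4) and convexity give

$$I_B\subseteq(l+u_B,\ r-v_B)\quad\text{for every resident }B. \tag{5}$$

**One round.** While an unresolved branch remains, perform these steps. Stop whenever a branch query returns a risk of at least $c$.

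1. Query an unresolved $B$. Let $C=(l,r)$ be the cell containing $t_B$.
2. Let $S$ contain the unresolved branches $B'$ that have $l$ or $r$ as a best point and satisfy $u_{B'}+v_{B'}<r-l$. By Lemma 8 and (5), it includes every resident of $C$.
3. Query a maximizer $B^-$ of $u$ on $S$ and a maximizer $B^+$ of $v$ on $S$.
4. Sweep $t_B$, $z^-=l+u_{B^-}\in[l,r)$, and $z^+=r-v_{B^+}\in(l,r]$.
5. Each new cell $(l',r')$ inherits the labels of $C$. Decrease $\lambda$ by one if $l'\ge z^-$, and decrease $\rho$ by one if $r'\le z^+$.

**The invariant.** Let $B'$ be a resident of a new cell $(l',r')$ with $\varphi_{B'}(l')>0$. It was a resident of $C$, and $\varphi_{B'}(l)>0$ by Lemma 8. So $\lambda>0$, and all its slopes to the right of $l$ are at least $-\lambda$.

Suppose $l'\ge z^-$ and the right slope at $l'$ equals $-\lambda$. Then the slope is $-\lambda$ throughout $(l,l')$. Since $l'-l\ge u_{B'}$, this gives $\varphi_{B'}(l')\le0$, a contradiction. Slopes lie in $\alpha+\mathbb Z$, so the right slope at $l'$ is at least $-\lambda+1$. The argument for $\rho$ is symmetric.

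**Counting rounds.** Let $p_1<\dots<p_P$ be an optimal cover, and assign each good branch to a cover point in its interval. Call the sets $(p_i,p_{i+1}]$ *gaps*. In a completed round, let $p\in C$ be the point assigned to $B$. We claim that one of three events occurs.

- (a) The last unresolved branches assigned to $p$ become resolved.
- (b) A positive label of the cell containing $p$ decreases.
- (c) A gap containing at most one pool point receives a new one.

Event (c) occurs whenever a new pool point falls strictly between two cover points that lay in the same cell or in adjacent cells. If $p$ is swept, (a) occurs, so assume it is not.

First suppose $z^-<p<z^+$. If either label is positive, (b) occurs. Otherwise (5) forces every resident to vanish at both $l$ and $r$. Its interval is then all of $C$ and contains $t_B$, so (a) occurs.

Next suppose $z^->p$; the case $z^+<p$ is symmetric. The branch $B^-$ is good. By Lemma 8, it resides in $C$ or in an adjacent cell. Let $p'$ be its assigned point.

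- If $B^-$ resides in $C$ or in the right neighbor, then $p<z^-<p'$, using (5) in the first case. So (c) occurs.
- If it resides in the left neighbor, then $\varphi_{B^-}(r)>\varphi_{B^-}(l)\ge0$. Finiteness of $v_{B^-}$ forces $\rho>0$. If $z^+>p$, then (b) occurs. Otherwise $p'<l<z^+<p$, and (c) occurs.

This proves the claim. For each cover point, (a) occurs at most once and (b) at most $\lceil\lambda_0\rceil+\lceil\rho_0\rceil\le\lambda_0+\rho_0+1$ times. Event (c) occurs at most $2(P-1)$ times overall. Hence at most $P(\lambda_0+\rho_0+4)-2$ rounds are completed, each using at most six queries. Initialization and an interrupted round add at most five. □

Theorem 4 follows by taking $\mathcal S=\mathcal C$, $[l_0,r_0]=[0,U]$, $\lambda_0=m-\alpha$, and $\rho_0=\alpha$. The initial sweep at $0$ determines $U$. □

### A.5 PROXIMITY AND THEOREM 3

**Finding a reference branch.** Let $H=\max_{B\in\mathcal B}\varphi_B$. Sweep $0$ and $U$, and run $\mathsf{Refine}(H)$, ending at $x$. If a minimizer of $H$ lies at or beyond a neighboring pool point, convexity shows that the best point $x$ is also a minimizer. Thus some minimizer $t_H$ equals $x$ or lies in an adjacent cell. All scores are known affine functions on those cells and on each side of $[0,U]$. We can therefore compute $t_H$, the scores there, and their one-sided slopes without further queries.

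Call $(B,(j_g)_{g\in B})$ *tight* if $B$ consists of $k$ groups with the largest scores at $t_H$ and each $-j_g$ is a one-sided slope of $a_g$ at $t_H$. Since $H'_+(t_H)\ge0$, some tight pair has $\sum j_g\le\alpha$. Since $H'_-(t_H)\le0$, some tight pair has $\sum j_g\ge\alpha$.

Pass from one pair to the other by changing one $j_g$ at a time or by exchanging two groups of equal score. Every intermediate pair is tight, and each step changes the sum by at most $s$. We thus obtain a tight pair $(B_0,j)$ with

$$\Big|\alpha-\sum_{g\in B_0}j_g\Big|\le s. \tag{6}$$

**Lemma 12** (A nearby worst branch). *Some maximizer $B^*$ of $f_B$ over $\mathcal B$ satisfies $|B^*\setminus B_0|\le4s+1$.*

*Proof.* For $w\in[0,s]$, let $S_g(w)$ be the sum of the $w$ largest losses in group $g$, interpolated linearly between integers. Then $S_g(w)-wt\le a_g(t)$, with equality when $-w$ is a one-sided slope of $a_g$ at $t$. The sorted-tail formula for CVaR gives

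$$\alpha f_B=\max\Big\{\sum_{g\in B}S_g(w_g):\ 0\le w_g\le s,\ \sum_{g\in B}w_g=\alpha\Big\}.$$

The maximum is attained with at most one noninteger weight.

Represent a branch $B$ and its weights by slots indexed by $B_0$. Slot $g$ holds a group $\pi(g)$ and that group's weight, now written $w_g$. Here $\pi:B_0\to B$ is a bijection fixing $B\cap B_0$. Call the slot *changed* if it differs from $(g,j_g)$. Among globally optimal solutions with at most one noninteger weight, choose one with the fewest changed slots.

For the changed slots with integer weights, put $e_g=w_g-j_g\in[-s,s]$. By (6), these integers have total in $[-2s,2s]$. Suppose a nonempty subset of them sums to zero, and reset those slots to $(g,j_g)$. The result is feasible, because $\pi(g)\ne g$ implies $g\notin B$. For each reset slot, tightness gives

$$S_{\pi(g)}(w_g)-w_gt_H\le a_{\pi(g)}(t_H)\le a_g(t_H)=S_g(j_g)-j_gt_H.$$

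Summing shows that the objective does not decrease. This contradicts the choice of solution, so no such subset exists.

Order the $e_g$ by taking a positive term when the running sum is nonpositive and a negative term otherwise. The running sum stays in $[-s,s]$ until the required sign is unavailable. It then moves monotonically to the total. All partial sums, including the empty one, are therefore integers in $[-2s,2s]$. They are distinct because no nonempty subset sums to zero. Hence there are at most $4s$ terms, and at most $4s+1$ changed slots. □

**Restricting the slopes.** Let $\mathcal S=\{B\in\mathcal C:|B\setminus B_0|\le4s+1\}$. The branch $B^*$ either belongs to $\mathcal S$ or is already known to be good. So descent holds exactly when every member of $\mathcal S$ is good.

Put $b=s(4s+1)$. For $B\in\mathcal S$, every slope of $\varphi_B-\varphi_{B_0}$ lies in $[-b,b]$. Use Lemma 10 twice to find

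$$l_0\in\arg\min_{t\in[0,U]}\{\varphi_{B_0}(t)+(b+1)t\},\qquad r_0\in\arg\min_{t\in[0,U]}\{\varphi_{B_0}(t)-(b+1)t\}.$$

By the optimality conditions, every $\varphi_B$ with $B\in\mathcal S$ strictly decreases up to $l_0$ and strictly increases from $r_0$. This also holds when $l_0=0$ or $r_0=U$. Between these points, its slopes lie in $[-2b-1,2b+1]$.

Round this range outward to $\alpha+\mathbb Z$ and apply Lemma 11 with $\lambda_0+\rho_0\le4b+3$. Including the three refinements, the number of queries is at most

$$2+15(s+\log_2G)+6P(16s^2+4s+7)=O(Ps^2+\log G). \qquad\square$$

### A.6 TWO TOOLS FOR THE LOWER BOUNDS

**Realizing convex profiles by losses.** Let $s$ be even and $\beta=1/2$. Suppose $\psi_g$ is convex and piecewise linear, has integer slopes, and equals $\frac s2(|t|-A)$ for large $|t|$. Its slope jumps total $s$. List its breakpoints as losses, each with multiplicity equal to its jump. Then $\psi_g(t)=\frac s2(t-A)+a_g(t)$, so

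$$\sum_{g\in B}\psi_g=\alpha(F_B-A). \tag{7}$$

Each construction below has finitely many instances. One public translation of the losses, thresholds, and level therefore makes all losses nonnegative.

**Coupling.** We use the argument from Theorem 4 of Anonymous (2027). Pair a descent instance with an instance where descent fails, and run an algorithm on both with the same random bits. Suppose the answers agree until an event $E$ occurs in the first run. The outputs then agree outside $E$, so error $\epsilon$ implies

$$\Pr(E)\ge1-2\epsilon. \tag{8}$$

This inequality also holds after averaging over a random pair.

### A.7 NESTED WINDOWS AND THEOREM 5

**Construction.** Here $k=1$ and $\alpha=m/2$. Fix a depth $1\le D\le\alpha-1$, and put

$$h_j=(4\alpha)^{1-j},\qquad c=A=4\alpha(P+1).$$

We build $P$ clusters. Cluster $r\in\{1,\dots,P\}$ has public center $x_1=4\alpha r$ and hidden centers $x_{j+1}=x_j\pm h_j/2$. Define intervals and windows

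$$I_j=(x_j-h_j,\ x_j+h_j)\ \subset\ J_j=(x_j-2\alpha h_j,\ x_j+2\alpha h_j).$$

The two possible windows $J_{j+1}$ are the open halves of $I_j$. The windows $J_1$ of different clusters are disjoint and lie in $(-A,A)$.

A branch of level $j\in\{1,\dots,D\}$ has response

$$\varphi_j=\max_{0\le i\le j}V_i,\qquad V_0(t)=\alpha(|t|-A),\qquad V_i(t)=(\alpha-i)(|t-x_i|-h_i)\quad(i\ge1).$$

By (7), this is a CVaR response. Its negative set is $I_j$. All intervals in a cluster contain $x_D$, so the cover size is $P$.

Let $j>i\ge1$ and $t\notin J_i$. Since $|x_j-x_i|\le h_i$ and $|t-x_i|\ge2\alpha h_i$,

$$V_j(t)\le(\alpha-i-1)(|t-x_i|+h_i)\le V_i(t).$$

Consequently,

$$\varphi_j=\varphi_i\quad\text{outside }J_i,\qquad j\ge i. \tag{9}$$

Each cluster will have one designated branch of level $D$. Replacing its response by $\max\{\varphi_D,h_D\}$ gives a valid instance where descent fails. The replacement changes nothing outside $J_D$. Let $E_r$ be the event that the algorithm queries this branch of cluster $r$ or sweeps inside that cluster's $J_D$. By (8), $\Pr(E_r)\ge1-2\epsilon$.

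A query *addresses* cluster $r$ if it solves one of its branches or sweeps inside its $J_1$. Let $Q_r$ count these queries, so $Q\ge\sum_rQ_r$. By (9), other queries reveal nothing hidden about the cluster. In both constructions below, we pad to $K$ branches with public copies of a level-one response.

**Randomized algorithms.** Take $D=\min\{\alpha-1,\lfloor\log_2(1+K/P)\rfloor\}$. Give each cluster $2^{D-j}$ branches of level $j$, for a total of $2^D-1\le K/P$. Independently in each cluster, assign levels to identifiers uniformly at random and choose all signs uniformly.

Say a cluster is in state $i$ when $x_1,\dots,x_i$ and the identifiers at each level up to $i$ have been revealed. Start in state $1$. For a query addressing the cluster, reveal further levels as follows.

- For a branch of level $j>i$, advance to state $j$. For $0\le u\le D-i$, the advance exceeds $u$ with probability $(2^{D-i-u}-1)/(2^{D-i}-1)\le2^{-u}$.
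- For a sweep at $t$, advance to the first $j>i$ with $t\notin J_j$, or to $D$ if there is none. An advance exceeding $u$ requires $t\in J_{i+u}$ when $u\ge1$. This has probability at most $2^{-u}$.

By (9), the revealed data determine the answer. They also determine where revelation stops, so the remaining data stay uniform. Each addressing query thus advances the state by at most $2$ in conditional expectation.

The event $E_r$ forces state $D$ and at least one addressing query. Hence

$$2\,\mathbb EQ_r\ge(D-1)\Pr(E_r),\qquad \mathbb EQ_r\ge\Pr(E_r).$$

Adding these inequalities and summing over clusters gives $\mathbb EQ\ge(1-2\epsilon)PD/3$. Some instance attains at least this average.

**Deterministic algorithms.** Take $D=\min\{\alpha-1,\lfloor K/P\rfloor\}$, with one branch per level in each cluster, and start in state $1$. In state $i<D$, an adversary gives level $i+1$ to any unassigned branch that is queried, choosing either sign. For a sweep at $t$ addressing the cluster, it chooses $x_{i+1}$ so that $t\notin J_{i+1}$ and gives level $i+1$ to any unassigned branch.

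These answers are consistent by (9), and each advances the state by at most one. Correctness requires every $E_r$. Therefore $Q_r\ge\max\{1,D-1\}\ge D/2$ for every cluster. □

### A.8 A HIDDEN PATH AND THEOREM 6

**Construction.** Let $D=\lfloor\log_6(G/2)\rfloor$ and $k=6^D$. Take a complete binary tree of height $D$, with its root centered at $0$. A node $v$ of height $h$ has center $x_v$, scale $R_h=12^h$, and window

$$J_v=(x_v-6R_h,\ x_v+6R_h].$$

Its children have centers $x_v\pm R_h$. Their windows have radius $R_h/2$, are disjoint, and lie in $J_v$.

A leaf owns one group, and a node of height $h\ge1$ owns $4\cdot6^{h-1}$ groups. A subtree of height $h$ then owns $6^h$ groups. The default profile of a group owned by $v$ is

$$b_v(t)=2|t-x_v|-3R_h.$$

The other $G-k\ge k$ groups are dummies with profile $0$.

Choose a root-to-leaf path uniformly. At each internal path node $v$, let $\sigma\in\{\pm1\}$ be the direction taken. Independently choose a uniform half of its groups and *raise* their profiles to

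$$\max\{b_v(t),\ 2R_h-\sigma(t-x_v)\}.$$

With $u=\sigma(t-x_v)$, the second term is active exactly for $-5R_h\le u\le5R_h/3$.

Finally, let $\psi_g$ be the maximum of the group's profile and $\frac s2(|t|-A)$, where $A=8R_D$. This changes nothing on the root window. Since $s/2>2$, equation (7) applies.

**The two possible answers.** Consider an internal path node of height $h$. On the window of its chosen child, $R_h/2\le u\le3R_h/2$, and three facts hold.

- Its unraised profiles are nonpositive.
- Its raised profiles are positive and sum to $2\cdot6^{h-1}(2R_h-u)$.
- The profiles in the other child's subtree are positive and sum to $2\cdot6^{h-1}(u+R_h)-M_{h-1}$.

Here $M_{h-1}$ is the sum of the offsets $3R_{h'}$ over the groups of that subtree. The third fact uses the symmetry of the subtree about its center $x_v-\sigma R_h$.

The two sums have a total that depends only on $h$. Let $\Gamma$ be the sum of these totals over $h=1,\dots,D$, and set $c=A+(\Gamma+1)/\alpha$. This level does not depend on the random choices, and

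$$\varphi_B=\sum_{g\in B}\psi_g-\Gamma-1.$$

At the center $x_*$ of the chosen leaf, the leaf's profile is negative, and all positive profiles sum to $\Gamma$. Thus $\varphi_B(x_*)\le-1$ for every $B$. Descent holds with $P=1$.

For the paired instance, replace the chosen leaf's profile by its maximum with $2$. Form a branch from this group, all raised groups, all groups owned by nodes off the path, and enough dummies. Its response $\varphi_B$ equals $1$ near $x_*$. By convexity its minimum is $1$, so descent fails.

**Revealing the path.** The *location* $\tau$ of a query is $t$ for a sweep and $t_B$ for a branch query. Maintain a current path node $v$, starting at the root, with the random choices at its proper ancestors revealed. On each query, while $\tau\in J_v$ and $v$ is internal, reveal the choices at $v$ and move to its chosen child.

The unrevealed choices and the leaf replacement affect profiles only on a compact subset of the interior of $J_v$. Write $J_v=(y,y']$. Since $t_B$ is the largest minimizer,

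$$t_B\in J_v\iff(\varphi_B)'_+(y)\le0<(\varphi_B)'_+(y').$$

For both query types, the revealed data therefore determine whether $\tau\in J_v$. When $\tau\notin J_v$, they also determine the whole answer. It follows that the unrevealed choices stay uniform. The paired runs agree until the event $E$ that some location lies in the chosen leaf's window.

**Progress per query.** Condition on the revealed data, with $\tau\in J_v$ and $v$ internal of height $h$. We claim that $\tau$ lies in the chosen child's window with probability at most $7/8$. For a sweep, the probability is at most $1/2$.

For a branch $B$, let $n$ count its groups owned by $v$, and let $X$ count the raised ones among them. Every other profile is affine on a neighborhood of $[x_v-R_h/2,\ x_v+R_h/2]$. The total slope $\Delta$ of these other profiles in $B$ is determined by the revealed data.

If $\sigma=+1$, membership in the chosen window requires $(\varphi_B)'_+(x_v+R_h/2)\le0$. If $\sigma=-1$, it requires $(\varphi_B)'_+(x_v-R_h/2)>0$. These conditions read, respectively,

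$$3X-2n\ge\Delta\qquad\text{and}\qquad3X-2n>-\Delta.$$

If $\Delta>0$, the first requires $3X>2n$. If $\Delta\le0$, the second does. The variable $X$ is independent of $\sigma$ and has mean $n/2$. Markov's inequality gives $\Pr(3X>2n)\le3/4$, and this probability is zero when $n=0$. The probability in the claim is therefore at most $\frac12+\frac12\cdot\frac34=\frac78$.

Each query thus reveals at most $\sum_{i\ge0}(7/8)^i=8$ levels in conditional expectation. The event $E$ requires all $D$ levels to be revealed. By (8),

$$8\,\mathbb EQ\ge D\Pr(E)\ge(1-2\epsilon)D.$$

Some descent instance attains at least this average, which proves Theorem 6. □
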